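# Computing φ-Divergence Risk Measures in Linear Time, or Not at All

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk measures defined by φ-divergence balls are a standard tool in risk-averse and robust decision making. Some, such as Conditional-Value-at-Risk (CVaR), can be evaluated exactly in linear time. For others, such as Entropic-Value-at-Risk (EVaR), only iterative approximations are known. This paper locates the boundary between the two groups. If the conjugate $\varphi^\star$ is piecewise polynomial, the risk of a random variable with $n$ atoms can be computed exactly in deterministic $O(n)$ time. Otherwise, under mild regularity conditions, no algorithm that uses arithmetic, comparisons, exponentials, logarithms, and roots of bounded degree computes it in finitely many steps. When $\varphi^\star$ has a transcendental piece, as it does for EVaR, this remains true even with roots of any degree and arbitrary analytic functions of up to $(n-22)/3$ variables.

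## 1 Introduction

A φ-divergence risk measure is the worst-case expectation over all distributions close to a nominal one [2, 5]. The family includes CVaR and EVaR, and it supplies many of the ambiguity sets used in robust Markov decision processes [12, 14, 18] and distributionally robust learning [15]. These applications evaluate the risk measure in their innermost loop, so the cost of one evaluation matters.

Agrawal, Doko, Burwell, and Petrik [1] recently showed that a class of piecewise linear φ-divergence risk measures, including CVaR and the total-variation measure TVaR, can be computed exactly in expected linear time. They ask for fast algorithms for other risk measures, EVaR among them. This raises a general question: for which $\varphi$ does an exact linear-time algorithm exist?

In this paper, we answer that question. First, we give a deterministic linear-time algorithm for every $\varphi$ whose conjugate is piecewise polynomial. Second, we prove that the remaining regular divergences have no exact algorithm, whatever its running time. Thus no regular divergence can be evaluated in $O(n\log n)$ time, or even in exponential time, unless it can be evaluated in $O(n)$ time. For EVaR, the obstacle is not merely that the answer solves a transcendental equation. Even an oracle that evaluates EVaR exactly on about $n/6$ atoms does not suffice to evaluate it on $n$ atoms.

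The result explains a familiar split. Worst-case expectations and the related projections are computed exactly, by sorting, for total variation and $\chi^2$ [8, 12, 14]. They are approximated by bisection for the Kullback–Leibler and Burg divergences [12, 14, 18]; see also [13, 15]. We know of no earlier proof that the split is unavoidable.

Our techniques have several precedents. The algorithm applies the prune-and-search method of Megiddo [16], as developed for separable problems by Zemel [21] and by Megiddo and Tamir [17]. The main contribution is the converse. For algebraic conjugates we use Galois groups, following Bajaj [4] for the Weber problem and Harris [11] for enumerative geometry. For transcendental conjugates we prove a non-superposition theorem in the spirit of Hilbert's 13th problem and of Ostrowski [19]. Its proof uses differential forms in the manner of Ax [3], together with chains of subvarieties as in Campana's quotient construction [7].

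Section 2 defines the model and states the classification. Section 3 gives the algorithm. Section 4 constructs the hard instances, which Sections 5 and 6 analyze in the transcendental and algebraic cases.

## 2 Preliminaries

*Notation.* Vectors are bold, $\Delta_n$ is the probability simplex, and $[u]_+=\max\{u,0\}$. We write $\operatorname{trdeg}K/F$ for transcendence degree, and $\operatorname{trdeg}K$ when $F=\mathbb R$.

Let $\varphi\colon\mathbb R\to(-\infty,\infty]$ be closed and convex, with $\varphi(1)=0$ and $\varphi(y)=\infty$ for $y<0$. Let $\beta\ge0$. The *φ-divergence risk measure* of rewards $\mathbf x\in\mathbb R^n$ with distribution $\mathbf p\in\Delta_n$ is

$$
\rho(\mathbf p,\mathbf x)=\inf\{\mathbf q^\top\mathbf x \mid \mathbf q\in\Delta_n,\ \mathbf q\ll\mathbf p,\ H_\varphi(\mathbf q\|\mathbf p)\le\beta\},
\qquad H_\varphi(\mathbf q\|\mathbf p)=\sum_ip_i\,\varphi(q_i/p_i).
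$$

The pair $(\varphi,\beta)$ is fixed, and $(\mathbf p,\mathbf x)$ is the input.

Write $\psi=\varphi^\star$ for the convex conjugate. The interior of its domain is an interval $(-\infty,\bar u)$ with $\bar u\le\infty$. We assume throughout that $\psi$ is *piecewise analytic*: finitely many points cut this interval into open *pieces* on which $\psi$ is real analytic. A piece is *algebraic* if $\psi$ satisfies a nontrivial polynomial equation $P(u,\psi(u))=0$ on it, and *transcendental* otherwise.

We call $(\varphi,\beta)$ *regular* if the following hold.

- **(R1)** $\beta>0$, and $\beta<H_\varphi(\mathbf q\|\mathbf p)<\infty$ for some finite distributions $\mathbf q\ll\mathbf p$.
- **(R2)** $\varphi$ is not affine on any half-line.

Condition (R1) implies that $1$ is interior to $\operatorname{dom}\varphi$. When (R1) fails, the constraint only confines each $q_i/p_i$ to a fixed interval. Then $\varphi$ can be replaced by the indicator function of a closed interval, whose conjugate is piecewise linear, and $\beta$ by $1$.

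**Definition 1.** A *path* is a finite sequence of operations, each applied to entries of the input, real constants, or earlier results. An *algorithm* for $n$ atoms is a countable set of paths with a rule that selects one for each input. It computes $\rho$ if the last result always equals $\rho(\mathbf p,\mathbf x)$. A *root operation* returns a real root of a nonzero polynomial, given its coefficients. An algorithm is

- *$k$-elementary* if it uses arithmetic, $\exp$, $\log$, and roots of degree at most $k$;
- *$k$-analytic* if it uses arithmetic, roots of any degree, and arbitrary real analytic functions of at most $k$ variables, defined on open sets.

Our upper bound is an ordinary program whose comparisons are counted. In the impossibility results the selection rule is arbitrary, so it covers comparisons, rounding, and random pivots. It also covers piecewise analytic operations. These include every function definable from arithmetic and $\exp$ [9], such as EVaR on $k/2$ atoms.

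**Theorem 2.**

**(a)** If $\psi$ is piecewise polynomial, then for some constant $k$ a deterministic $k$-elementary algorithm computes $\rho$ in $O(n)$ time.

**(b)** If $(\varphi,\beta)$ is regular and $\psi$ has a transcendental piece, then no $k$-analytic algorithm computes $\rho$ on $n\ge3k+22$ atoms.

**(c)** If $(\varphi,\beta)$ is regular and all pieces of $\psi$ are algebraic but not all are polynomial, then for every $k$ and all large $n$, no $k$-elementary algorithm computes $\rho$ on $n$ atoms.

Every $k$-elementary algorithm is $1$-analytic, which gives the following dichotomy.

**Corollary 3.** For regular $(\varphi,\beta)$, the following are equivalent:

1. $\psi$ is piecewise polynomial.
2. For some $k$, a $k$-elementary algorithm computes $\rho$ in $O(n)$ time.
3. For some $k$ and every $n$, a $k$-elementary algorithm computes $\rho$ on $n$ atoms.

**Table 1:** Common divergences. The last four rows assume $\beta>0$, and Hellinger also assumes $\beta<2$.

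| Risk measure | $\varphi(y)$, $y\ge0$ | $\psi(u)$ | Exact computation |
|---|---|---|---|
| CVaR | indicator of $[0,1/\alpha]$ | $[u]_+/\alpha$ | $O(n)$ |
| TVaR | $\lvert y-1\rvert$ | $\max\{u,-1\}$, $u\le1$ | $O(n)$ |
| Pearson $\chi^2$ | $(y-1)^2$ | $[1+u/2]_+^2-1$ | $O(n)$ |
| Hellinger | $(\sqrt y-1)^2$ | $u/(1-u)$, $u<1$ | impossible, (c) |
| Neyman $\chi^2$ | $(y-1)^2/y$ | $2-2\sqrt{1-u}$, $u\le1$ | impossible, (c) |
| EVaR | $y\log y-y+1$ | $e^u-1$ | impossible, (b) |
| Burg | $y-1-\log y$ | $-\log(1-u)$, $u<1$ | impossible, (b) |

The conjugate of the Cressie–Read divergence of order $\gamma\ne0,1$ is a shifted power with exponent $\gamma/(\gamma-1)$. Under (R1), this risk measure is therefore computable in linear time exactly when $\gamma\in\{2,\frac32,\frac43,\dots\}$.

## 3 Computing Piecewise Polynomial Risk Measures in Linear Time

This section proves Theorem 2(a). Discard atoms with $p_i=0$. By the discussion of (R1), we may assume $\beta>0$. We may also assume that $1$ is interior to $\operatorname{dom}\varphi$, since otherwise $\rho$ is the expectation. Lagrangian duality [20, Theorem 28.2] gives

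$$
\rho=\max_{z\in\mathbb R,\ t\ge0}D(z,t),\qquad
D(z,t)=z-t\beta-\sum_ip_i\sup_{y\in\operatorname{dom}\varphi}\big((z-x_i)y-t\varphi(y)\big).
\tag{1}
$$

For $t>0$ the supremum equals $t\,\psi(u_i)$, where $u_i=(z-x_i)/t$. The function $D$ is concave and upper semicontinuous. Taking $y=1\pm\varepsilon$ shows that $D\le\text{const}-\varepsilon|z|-t\beta/2$, so its superlevel sets are compact.

Let $c_1,\dots,c_L$ be the finite endpoints of the pieces, and let $\Lambda_{ij}$ be the line $z-c_jt=x_i$. Let $\mathcal P_0=\{t\ge0\}$, intersected with $\{z-\bar ut\le\min_ix_i\}$ if $\bar u$ is finite. It contains all maximizers, and $D$ is finite on its interior.

A *region* is a polygon cut out of $\mathcal P_0$ by some of these lines, or a segment of such a line whose relative interior lies in the interior of $\mathcal P_0$. Regions may be unbounded. They have $O(1)$ sides because there are only $L+1$ directions.

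A line is *live* for a region if it meets the relative interior without containing the region. An atom is *dead* if none of its lines is live. For a dead atom, a single polynomial piece applies throughout the relative interior, so $p_i\psi(u_i)$ is a polynomial of bounded degree in $(z/t,1/t)$. We store the sum of these polynomials in $O(1)$ numbers.

Suppose that only $O(1)$ atoms are not dead. Then $D$ is described on the region by $O(1)$ numbers, because its boundary values are limits from the relative interior. Maximizing it is a semialgebraic problem of constant size. By quantifier elimination, it takes $O(1)$ arithmetic operations, comparisons, and roots of bounded degree. We call this step Solve.

**Lemma 4.** Let $\mathcal C$ be a region with $l$ live lines, whose dead atoms have been summed. Each of the following takes $O(l+1)$ time.

1. Given $\theta\in\mathcal C$ with $D(\theta)$ finite, certify that $\theta$ maximizes $D$ on $\mathcal C$, or find $\theta'\in\mathcal C$ with $D(\theta')>D(\theta)$.
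2. If $\mathcal C$ is a segment, maximize $D$ on $\mathcal C$.

*Proof.* For the first task, find for each $j$ the nearest live line $\Lambda_{ij}$ strictly on each side of $\theta$. These lines cut out a neighborhood $\mathcal C'$ of $\theta$ in $\mathcal C$. Every line that is live for $\mathcal C'$ passes through $\theta$, so the atoms that are not dead have at most $L$ distinct values $x_i$. Merge equal values and call Solve on $\mathcal C'$. By concavity, $\theta$ is optimal on $\mathcal C$ if it is optimal on $\mathcal C'$.

For the second task, apply the first at the median of the points where live lines cross $\mathcal C$. Medians take linear time [6]. Unless that point is optimal, keep the side containing $\theta'$, which halves the number of live lines. Repeat, and call Solve when none remain. ∎

> **Algorithm 1:** PruneDivergence
>
> 1. Set $\mathcal P\leftarrow\mathcal P_0$ and sum the dead atoms.
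> 2. While $\mathcal P$ has a live line:
>    - Choose the index $j$ with the most live lines, and let $\Lambda$ be their median.
>    - Find a maximizer $\theta$ of $D$ on $\Lambda\cap\mathcal P$.
>    - If $\theta$ is optimal on $\mathcal P$, return $D(\theta)$. Otherwise find a better point $\theta'\in\mathcal P$.
>    - Replace $\mathcal P$ by its part on the side of $\Lambda$ containing $\theta'$, and sum the newly dead atoms.
> 3. Return the value of Solve on $\mathcal P$.

*Proof of Theorem 2(a).* The point $\theta'$ is not on $\Lambda$. If a discarded point had value at least $D(\theta')$, the segment joining it to $\theta'$ would cross $\Lambda\cap\mathcal P$ at a value above $D(\theta)$, which is impossible. Hence $\mathcal P$ always contains the maximizers.

Each round removes at least a fraction $1/(2L)$ of the live lines. By Lemma 4, it takes time linear in their number. There are at most $Ln$ lines initially, so the total time is $O(n)$. ∎

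## 4 Constructing Hard Instances

From now on, $(\varphi,\beta)$ is regular and $\psi$ is not piecewise polynomial. We will fix $\mathbf x$ and vary only the probabilities. The first lemma removes branching.

**Lemma 5.** Suppose that an algorithm computes a function that is analytic on an open set. Then on some nonempty connected open subset, one path computes the function and all its intermediate results are analytic.

*Proof.* A root of a nonzero polynomial is a simple root of the polynomial or of one of its derivatives. Each root operation therefore splits into countably many analytic branches. After this splitting, every path defines an analytic function on an open set. Some path is selected on a set of positive outer measure. Two analytic functions that agree on such a set agree on a nonempty open set. ∎

Let $\mathcal U$ be the union of the pieces. On $\mathcal U$, define

$$
g(u)=\psi'(u)-1,\qquad h(u)=u\psi'(u)-\psi(u)-\beta,\qquad \Psi(u)=ug(u)-h(u)=\psi(u)-u+\beta .
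$$

Then $g'=\psi''$ and $h'=u\psi''$. The next lemma is proved in Appendix A.

**Lemma 6.** There are four points in $\mathcal U$ such that any $\xi_1,\dots,\xi_n\in\mathcal U$ that include them admit weights $\mathbf w^0>0$ with $\sum_iw_i^0g(\xi_i)=\sum_iw^0_ih(\xi_i)=0$.

Choose a non-polynomial piece, transcendental if there is one, and an open interval $\mathcal J$ in it on which $\psi''>0$. Our points $\xi_i$ will always include the four points of Lemma 6 and at least two distinct points of $\mathcal J$. Set $x_i=-\xi_i$. For $\theta=(z,t)$ near $\theta_0=(0,1)$, put $a=z/t$ and $b=1/t$, so that $u_i=a+b\xi_i$. Define

$$
\ell_i(\theta)=z-t\beta-t\psi(u_i)=x_i-t\Psi(u_i),\qquad \Phi_{\mathbf w}=\sum_iw_i\ell_i .
$$

Direct differentiation gives

$$
\nabla\ell_i=\big(-g(u_i),\,h(u_i)\big),\qquad \nabla^2\ell_i=-\frac{\psi''(u_i)}{t}\,(1,-u_i)^\top(1,-u_i).
$$

Thus $\theta_0$ is a critical point of $\Phi_{\mathbf w^0}$ with negative definite Hessian. For $\mathbf w$ near $\mathbf w^0$ there is a unique nearby critical point $\theta(\mathbf w)$, and it is analytic in $\mathbf w$. By (1) and concavity,

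$$
R(\mathbf w):=(\mathbf 1^\top\mathbf w)\,\rho\big(\mathbf w/\mathbf 1^\top\mathbf w,\ \mathbf x\big)=\Phi_{\mathbf w}(\theta(\mathbf w)).
$$

An algorithm for $\rho$ gives one for $R$.

The vectors $g(\mathbf u)=(g(u_i))_i$ and $h(\mathbf u)$ are linearly independent, by the choice of the four points in Appendix A. They span a plane $T=T(\theta)$. Implicit differentiation and the identity $\nabla R=(\ell_i(\theta))_i$ show that

$$
T=\operatorname{span}\{\nabla z(\mathbf w),\nabla t(\mathbf w)\}=\operatorname{range}\nabla^2R(\mathbf w),\qquad \mathbf w\perp T.
\tag{2}
$$

In particular, $\mathbf w\mapsto\theta(\mathbf w)$ is a submersion whose fibers are open subsets of the linear spaces $T^\perp$.

## 5 Ruling Out Transcendental Conjugates

This section proves Theorem 2(b). By (2), the plane $T$ can be recovered from the derivatives of $R$. We show that an operation with few arguments can never be the one that first makes $T$ available.

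Let $\mathcal G$ be the field of germs of real meromorphic functions of $\mathbf w$ at a point near $\mathbf w^0$. All subfields contain $\mathbb R$, and all derivations are $\mathbb R$-linear. For a subfield $F$, let $\operatorname{cl}F$ consist of the elements of $\mathcal G$ that are algebraic over $F$. Call $F$ *closed* if $F=\operatorname{cl}F$. For a tuple $\mathbf v$ in $\mathcal G$, let

$$
N(\mathbf v)=\{f\in\mathcal G\mid\nabla f\in\operatorname{span}_{\mathcal G}\nabla\mathbf v\}.
$$

This closed field contains every analytic function of $\mathbf v$.

View $T$ as a subspace of $\mathcal G^n$, and let $\boldsymbol\zeta$ be the tuple of entries of its reduced row echelon basis. These entries lie in $N(\theta)$. Differentiating $\mathbf w\perp T$ shows that their gradients span $T$.

### 5.1 A Descent Lemma

The main tool says that if a small extension of $F$ contains many independent functions of a few quantities, then $F$ already contains such functions.

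**Lemma 7.** Let $F$ be a closed field, and let $\delta_1,\dots,\delta_r$ be commuting derivations of $\mathcal G$ that map $F$ into $F$. Let $\boldsymbol\eta$ be a finite tuple in $\mathcal G$, and put $K=\operatorname{cl}F(\boldsymbol\eta)$ and $d=\operatorname{trdeg}K/F$. Let $\mathcal V$ be a subspace of codimension $e$ in the $K$-span of the $\delta_i$, whose members annihilate $\boldsymbol\eta$. Then $M=\{f\in K\mid Vf=0\ \ \forall V\in\mathcal V\}$ satisfies

$$
\operatorname{trdeg}M/(M\cap F)\le d+e .
$$

*Proof.* Each $V\in\mathcal V$ maps $K$ into $K$. In the space of Kähler differentials of $K/\mathbb R$, let $\Omega_F$ and $\Omega_M$ be the $K$-spans of $\mathrm dF$ and $\mathrm dM$. Define

$$
\mathcal C=\{\omega\in\Omega_F\cap\Omega_M\mid\omega(\delta_i)=0\ \ \forall i\}.
$$

The space $\Omega_F$ has codimension $d$, and its forms take values in $K$ on the $\delta_i$. Forms in $\Omega_M$ vanish on $\mathcal V$. Hence $\mathcal C$ has codimension at most $d+e$ in $\Omega_M$.

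Choose a transcendence basis $(m_s)$ of $M$, and a set $\mathcal S$ of at most $d+e$ indices such that the forms $\mathrm dm_j$, $j\in\mathcal S$, are a basis of $\Omega_M/\mathcal C$. For a derivation $X$ of $K$, the Lie derivative is $L_X(c\,\mathrm df)=X(c)\,\mathrm df+c\,\mathrm d(Xf)$.

*(i) The space $\mathcal C$ is spanned by forms $\sum c\,\mathrm dm$ with all $c,m\in M$.* Let $V=\sum_iV_i\delta_i\in\mathcal V$ and $\omega=\sum c\,\mathrm df\in\mathcal C$, with each $f\in F$. Then

$$
L_V\omega=\sum V(c)\,\mathrm df+\sum_iV_i\sum c\,\mathrm d(\delta_if)+\sum_i\omega(\delta_i)\,\mathrm dV_i .
$$

The last sum is zero, so $L_V\omega\in\Omega_F$. Since the $\delta_i$ commute, $(L_V\omega)(\delta_l)=V(\omega(\delta_l))=0$. Also $L_V\omega\in\Omega_M$, because $V$ annihilates $M$. Thus $L_V\mathcal C\subseteq\mathcal C$.

For $s\notin\mathcal S$, there is a unique form $\omega_s=\mathrm dm_s-\sum_{j\in\mathcal S}c_{sj}\,\mathrm dm_j$ in $\mathcal C$, and these forms span $\mathcal C$. Since $L_V\omega_s=-\sum_jV(c_{sj})\,\mathrm dm_j$ lies in $\mathcal C$, it is zero. Therefore $c_{sj}\in M$.

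*(ii) Brackets annihilate $\mathcal C$.* Fix transcendence bases of $K/F$ and $K/M$. Let $\mathcal X$ be the set of partial derivatives with respect to either basis. Each $X\in\mathcal X$ annihilates $F$ or $M$, so $\omega(X)=0$ for all $\omega\in\mathcal C$.

We claim that $L_X\mathcal C\subseteq\mathcal C$. If $X$ annihilates $M$, then $L_X\omega_s=0$. If $X$ annihilates $F$, write $\omega_s=\sum c\,\mathrm df$ with $f\in F$. Then $L_X\omega_s=\sum X(c)\,\mathrm df$ lies in $\Omega_F$, and its value on $\delta_i$ is $X(\omega_s(\delta_i))=0$. Writing instead $\omega_s=\sum c\,\mathrm dm$ as in (i), and using $\omega_s(X)=0$, gives

$$
L_X\omega_s=\sum\big(X(c)\,\mathrm dm-X(m)\,\mathrm dc\big)\in\Omega_M .
$$

This proves the claim. By the identity $\omega([X,Y])=X(\omega(Y))-(L_X\omega)(Y)$ and induction, every iterated bracket $[X_1,[X_2,\dots,X_l]]$ of members of $\mathcal X$ annihilates $\mathcal C$.

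*(iii) Chains of flows.* Fix a finite tuple $\boldsymbol\mu$ in $M$. For a word $X_1,\dots,X_l$ in $\mathcal X$, let

$$
\sigma=\exp(s_1X_1)\cdots\exp(s_lX_l).
$$

This is an automorphism of $K[[s_1,\dots,s_l]]$, where derivations act on coefficients. The factor $\exp(s_iX_i)$ fixes $F$ or $M$, adds $s_i$ to one element of the corresponding transcendence basis, and fixes the others. Hence $\sigma(K)$ is algebraic over $K(\mathbf s)$.

For $f\in K$, we have $\partial\sigma(f)/\partial s_i=\sigma(Y_if)$, where

$$
Y_i=\exp(-s_l\operatorname{ad}X_l)\cdots\exp(-s_{i+1}\operatorname{ad}X_{i+1})\,X_i .
$$

By (ii), every coefficient of $Y_i$ annihilates $\mathcal C$. So the Jacobian of $\sigma\boldsymbol\mu$ with respect to $\mathbf s$ has rank at most $|\mathcal S|$. By the Jacobian criterion, the prime ideal $I=\{P\in K[\mathbf Z]\mid P(\sigma\boldsymbol\mu)=0\}$ has dimension at most $d+e$.

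Choose a word that maximizes this dimension. Prepending any $X\in\mathcal X$ gives $\sigma'=\exp(s_0X)\sigma$. Setting $s_0=0$ shows that the ideal of $\sigma'$ is contained in $I$, so by maximality it equals $I$.

Let $P\in I$. Applying $\exp(s_0X)$ to $P(\sigma\boldsymbol\mu)=0$ gives $(\exp(s_0X)P)(\sigma'\boldsymbol\mu)=0$. Subtract $P(\sigma'\boldsymbol\mu)=0$, divide by $s_0$, and set $s_0=0$. This yields $XP\in I$.

Consequently, the polynomials in $I$ of degree at most any given bound have a reduced echelon basis whose coefficients are annihilated by all of $\mathcal X$. Such coefficients are algebraic over both $F$ and $M$. Both fields are algebraically closed in $K$, so $I$ is generated by polynomials over $M\cap F$. Setting $\mathbf s=0$ shows that $\boldsymbol\mu$ is a zero of $I$. Its transcendence degree over $M\cap F$ is therefore at most $d+e$. ∎

### 5.2 Recovering the Plane

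The following lemma, proved in Appendix B, is where transcendence of $\psi$ enters.

**Lemma 8.** For every $m$, there are distinct $\xi_1,\dots,\xi_m\in\mathcal J$ such that $a,b,\psi(a+b\xi_1),\dots,\psi(a+b\xi_m)$ are algebraically independent functions of $(a,b)$ near $(0,1)$.

We now fix the instance. Let $m=3k+13$, and take $\xi_1,\dots,\xi_m$ from Lemma 8. Let $\mathcal I$ be the piece that is unbounded to the left. Add five points of $\mathcal I\cup\mathcal J$ such that any linear combination of

$$
g,\quad h,\quad\psi'',\quad u\psi'',\quad u^2\psi''
\tag{3}
$$

that vanishes at them vanishes on all of $\mathcal I\cup\mathcal J$. This property survives small perturbations of the points. Add the four points of Lemma 6, for a total of $3k+22$. For larger $n$, add arbitrary points of $\mathcal U$.

Adjoining $a$, $b$, and two entries of each of $g(\mathbf u)$ and $h(\mathbf u)$ to $\mathbb R(\boldsymbol\zeta)$ gives every $\Psi(u_i)$, and hence every $\psi(u_i)$. Therefore

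$$
\operatorname{trdeg}\mathbb R(\boldsymbol\zeta)\ge m-4 .
\tag{4}
$$

For nonconstant $G\in N(\theta)$, let $B_G$ be the quadratic form $\nabla^2G$ restricted to $(\nabla G)^\perp$. Since $G$ is constant on the linear fibers of $\theta$, the form $B_G$ vanishes on the hyperplane $T^\perp\subset(\nabla G)^\perp$. If $B_G\neq0$, it is a product of two linear forms, one of which defines $T^\perp$. In that case *$B_G$ has rank at most two, and $\boldsymbol\zeta$ is algebraic over any field over which $\nabla G$ and $B_G$ are defined.*

**Lemma 9.** Let $E\subseteq N(\theta)$ be a field with $\operatorname{trdeg}E(\boldsymbol\zeta)/E\le m-5$. Then either $T$ is spanned by the gradients of two elements of $E$, or $B_G\neq0$ for some nonconstant $G\in E$.

*Proof.* By (4), $E$ contains a nonconstant $G$. Suppose that both conclusions fail, and work near a generic point. Every element of $E$ is then constant on the level sets of $G$. Since $B_G=0$, so is the unit normal

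$$
\nabla G/\|\nabla G\|=\kappa_1(\theta)\,g(\mathbf u)+\kappa_2(\theta)\,h(\mathbf u).
$$

Let $X$ be a nonvanishing analytic vector field in the $\theta$-plane, tangent to the level curves of $G$. Then $Xu_i=\lambda_\theta(u_i)$ for a nonzero polynomial $\lambda_\theta$ of degree at most one. Differentiating the normal gives

$$
(X\kappa_1)\,g(u)+(X\kappa_2)\,h(u)+\lambda_\theta(u)(\kappa_1+\kappa_2u)\,\psi''(u)=0
\tag{5}
$$

at every $u=u_i$. By the choice of points for (3), it also holds on $\mathcal I\cup\mathcal J$.

*(i) The factors in (5) are fixed.* As $u\to-\infty$, $g(u)$ tends to $\inf\operatorname{dom}\varphi-1\in[-1,0)$, so $\log|g|$ converges.

Consider the polynomials $Q$ of degree at most two with $Q\psi''\in\operatorname{span}\{g,h\}$ on $\mathcal I\cup\mathcal J$. Suppose that two of them are independent. Then $g=Q_1\psi''$ and $h=Q_2\psi''$ for some such $Q_1,Q_2$. Since $(\log|g|)'=1/Q_1$ is integrable at $-\infty$, $Q_1$ has degree two. Then $h=gQ_2/Q_1$ is bounded at $-\infty$, whereas $h'=ug/Q_1$ is asymptotic to a nonzero multiple of $1/u$. This is a contradiction.

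Hence $\lambda_\theta(u)(\kappa_1+\kappa_2u)$ is a multiple of one fixed polynomial. By unique factorization and continuity, each factor is fixed up to a scalar. Rescale $X$ so that $\lambda_\theta=\lambda$. The normal is proportional to $f(\mathbf u)$ for a fixed nontrivial combination $f$ of $g$ and $h$, and (5) becomes

$$
\lambda f'=rf .
\tag{6}
$$

The constant $r$ is nonzero, because $f'$ does not vanish identically on $\mathcal J$.

*(ii) The continuation of $\psi''$ has a simple pole.* If $f$ were a multiple of $g$, then $(\log|g|)'=r/\lambda$ would not be integrable at $-\infty$. So we may take $f=h-u^*g$ for a constant $u^*$, and then $f'=(u-u^*)\psi''$.

If $\lambda(u^*)=0$, then $\lambda=c\,(u-u^*)$ with $c\ne0$. By (2) and (6),

$$
0=r\sum_iw_if(u_i)=c\sum_iw_i(u_i-u^*)^2\psi''(u_i)\neq0 .
$$

Thus $\lambda(u^*)\ne0$. By (6), $f$ continues from $\mathcal J$, without zeros, along any complex path on which $\lambda\neq0$. So $g'=rf/(\lambda\cdot(u-u^*))$ has a simple pole at $u^*$ on every branch.

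*(iii) The poles force independence.* The level curves follow the flow of $\lambda(u)\,\partial_u$. If $\lambda$ is constant, a level curve has a parameter $s$ with $u_i=u_i^0+s$. Otherwise $u_i=c+s(u_i^0-c)$, where $c$ is the zero of $\lambda$ and $s\ne0$.

On a generic level curve, $u_i=u^*$ at exactly one admissible value $s_i$, and $s_1,\dots,s_m$ are distinct. Consider a complex path that approaches $s_i$, circles it, and returns the same way. It adds a nonzero constant to $g(u_i)$ and leaves $g(u_j)$ unchanged for the other $j\le m$. Repeating these loops shows that a polynomial relation among $g(u_1),\dots,g(u_m)$ would vanish on an infinite grid, so it must be trivial.

These $m$ functions are thus algebraically independent on a generic level curve, and hence over $E$. All of them lie in a field generated by $\boldsymbol\zeta$ and two further elements. Therefore $\operatorname{trdeg}E(\boldsymbol\zeta)/E\ge m-2$, a contradiction. ∎

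### 5.3 No Operation Reveals the Plane

**Lemma 10.** Let $F\supseteq\mathbb R(\mathbf w)$ be closed and stable under every $\partial/\partial w_i$. Let $\mathbf v$ be a tuple of at most $k$ elements of $F$. If $\boldsymbol\zeta$ is algebraic over the compositum $F\cdot N(\mathbf v)$, then $\boldsymbol\zeta$ lies in $F$.

*Proof.* We may assume that the gradients of $\mathbf v$ are independent. Let

$$
e=\dim(T+\operatorname{span}\nabla\mathbf v)-\dim\operatorname{span}\nabla\mathbf v\le2 .
$$

If some element of $F\cap N(\mathbf v,\theta)$ is not in $N(\mathbf v)$, append it to $\mathbf v$. This lowers $e$ by one. We may therefore assume that $\mathbf v$ has at most $k+2$ entries and that

$$
F\cap N(\mathbf v,\theta)\subseteq N:=N(\mathbf v).
\tag{7}
$$

We apply Lemma 7 three times.

*(i) We have $\operatorname{trdeg}N(\boldsymbol\zeta)/N\le e$.* Choose $\tau_1,\dots,\tau_d\in N$, algebraically independent over $F$, such that $\boldsymbol\zeta$ is algebraic over $F(\boldsymbol\tau)$. Complete $\mathbf v$ to a coordinate system using some of the $w_i$. The coordinate derivations along the added coordinates commute, preserve $F$, and annihilate $N$.

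Apply Lemma 7 to these derivations with $\boldsymbol\eta=(\boldsymbol\tau,\boldsymbol\zeta)$, taking for $\mathcal V$ their combinations that are orthogonal to $T$. This space has codimension $e$, and $M=K\cap N(\mathbf v,\theta)$. By (7), $M\cap F\subseteq N$, so

$$
d+\operatorname{trdeg}N(\boldsymbol\zeta)/N\ \le\ \operatorname{trdeg}M/(M\cap F)\ \le\ d+e .
$$

*(ii) We have $\operatorname{trdeg}F(\boldsymbol\zeta)/F\le3(k+2)$.* Choose $e$ entries of $\boldsymbol\zeta$ whose gradients are independent modulo $\nabla\mathbf v$. By (i), they are a transcendence basis of $K'=\operatorname{cl}N(\boldsymbol\zeta)$ over $N$. Complete $\mathbf v$ and these entries to a coordinate system. All its coordinate derivations preserve $N$ and $K'$. Their $K'$-combinations that annihilate $\boldsymbol\zeta$ form a subspace of codimension two.

Lemma 7, with $N$ in place of $F$, shows that $\boldsymbol\zeta$ has transcendence degree at most $e+2\le4$ over $E=N\cap N(\theta)$. Thus Lemma 9 applies to $E$.

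Any $G\in N$ has $\nabla G=\sum_jG_j\nabla v_j$, so $\nabla G$ is defined over an extension of $F$ by at most $k+2$ elements. If $T$ is spanned by two such gradients, the bound follows.

Otherwise, $B_G$ has rank one or two for some $G\in E$. Take a basis of $(\nabla G)^\perp$ defined over $F(G_1,G_2,\dots)$. The symmetric matrix of $B_G$ is a rational function of at most two of its rows. The row of a basis vector $\mathbf c$ is determined by

$$
(\nabla^2G)\,\mathbf c=\sum_jG_j\,(\nabla^2v_j)\,\mathbf c+\sum_j(\mathbf c^\top\nabla G_j)\,\nabla v_j ,
$$

which involves at most $k+2$ new elements. So $\nabla G$ and $B_G$ are defined over an extension of $F$ by $3(k+2)$ elements, and $\boldsymbol\zeta$ is algebraic over it.

*(iii) The tuple $\boldsymbol\zeta$ lies in $F$.* Apply Lemma 7 to $F$ with the derivations $\partial/\partial w_i$, with $\boldsymbol\eta=\boldsymbol\zeta$, and with $\mathcal V=T^\perp$. By (ii), $\boldsymbol\zeta$ has transcendence degree at most $3(k+2)+2=m-5$ over $F\cap N(\theta)$. In either case of Lemma 9, $\boldsymbol\zeta$ is algebraic over the first and second derivatives of elements of $F$. Hence it lies in $F$. ∎

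*Proof of Theorem 2(b).* Suppose that a $k$-analytic algorithm exists. Take germs at a point of the open set given by Lemma 5. Let $K_0=\operatorname{cl}\mathbb R(\mathbf w)$. If the $j$-th analytic operation on the path has arguments $\mathbf v$, let $K_j=\operatorname{cl}(K_{j-1}\cdot N(\mathbf v))$. Arithmetic and root operations do not leave a closed field.

Each $K_j$ is stable under differentiation, by the chain rule. The last one contains $R$, and so it contains $\boldsymbol\zeta$ by (2). Lemma 10 and backward induction place $\boldsymbol\zeta$ in $K_0$. Its entries are then algebraic functions of $\mathbf w$ whose gradients span a plane, so $\operatorname{trdeg}\mathbb R(\boldsymbol\zeta)=2$. This contradicts (4). ∎

## 6 Ruling Out Algebraic Conjugates

This section proves Theorem 2(c). All pieces are now algebraic, so $R$ is algebraic over $\mathbb R(\mathbf w)$. We show that its Galois group is large by producing a highly degenerate critical point of $\Phi_{\mathbf w}$ for complex weights.

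**Lemma 11.** For each $m\ge5$ and all large $n$, the points $\xi_i$ can be chosen so that the Galois group of $R$ over $\mathbb R(\mathbf w)$ has the symmetric group $S_m$ as a quotient of a subgroup.

*Proof.* Let $\mathcal W_r$ be the span of the functions $u^s\Psi^{(j)}(u)$ on $\mathcal J$ with $0\le s\le j\le r$, and let $\mathcal W_{-1}=0$. Include enough points $\xi_i\in\mathcal J$ that evaluation at them spans the dual of $\mathcal W_{m+1}$. Let $\mathcal E$ be the complex span of $1,\ell_1,\dots,\ell_n$. We expand its members at $\theta_0$ in the coordinates $(a,b-1)$.

*(i) There is a nonzero linear form $s$ such that $\mathcal E$ contains a function $E_r=s^r+(\text{higher order})$ for each $1\le r\le m+1$.* A binary form $P$ of degree $r$ satisfies

$$
P(\partial_a,\partial_b)\,\Psi(a+b\xi)\big|_{\theta_0}=P(1,\xi)\,\Psi^{(r)}(\xi).
$$

The operators $\partial=\mathrm d/\mathrm du$ and $u\partial$ map $\mathcal W_{r-1}$ into $\mathcal W_r$. It follows that the forms $P$ with $P(1,u)\Psi^{(r)}\in\mathcal W_{r-1}$ make up a homogeneous ideal.

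Suppose that this ideal has no complex projective zero. Then it contains all forms of large degree, so $\bigcup_r\mathcal W_r$ is finite-dimensional and stable under $\partial$ and $u\partial$. Since $[\partial,u\partial]=\partial$, every positive power of $\partial$ has trace zero on this space. Hence $\partial$ is nilpotent and $\Psi$ is a polynomial, contrary to the choice of $\mathcal J$.

Let $\boldsymbol\kappa\ne0$ be a common zero, and put $s=\kappa_1a+\kappa_2(b-1)$. There is a well-defined functional on $\mathcal W_r$ that vanishes on $\mathcal W_{r-1}$ and sends $P(1,u)\Psi^{(r)}$ to $r!\,P(\boldsymbol\kappa)$. Writing it as $f\mapsto\sum_iw_if(\xi_i)$ gives $\sum_iw_i\Psi(u_i)=s^r+\cdots$. Multiplying by $t$ gives $E_r\in\mathcal E$.

*(ii) There is a linear form $\tilde s$, independent of $s$, such that $\mathcal E$ contains a function $\tilde E=\tilde s^2+(\text{higher order})$.* If $s$ is not proportional to a real form, take the complex conjugate of $E_2$. Otherwise, complete the square in the positive definite quadratic part of $\Phi_{\mathbf w^0}(\theta_0)-\Phi_{\mathbf w^0}$, and subtract a multiple of $E_2$.

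*(iii) A family in $\mathcal E$ approximates the general polynomial.* Use $(\tilde s,s)$ as coordinates. For the functions $\Phi$ below, solve $\partial\Phi/\partial\tilde s=0$ for $\tilde s$ near zero, and substitute to obtain a function $\hat\Phi(s)$. Near the origin, $\Phi$ and $\hat\Phi$ have the same critical values.

If $\Phi=\tilde E+\sum_{r=3}^{m+1}c_rE_r$, then $\hat\Phi=O(s^3)$ and $\partial\hat\Phi/\partial c_r=s^r+O(s^{r+1})$. Choose $c_3,\dots,c_{m+1}$ in turn so that $\hat\Phi=s^{m+1}+O(s^{m+2})$.

Now add $\sum_{r=1}^{m-1}A_rE_r$ to $\Phi$. Give $s$ weight $1$ and $A_r$ weight $m+1-r$. The derivative $\partial\hat\Phi/\partial A_r$ is $E_r$ evaluated at the solution $\tilde s$, so it equals $s^r$ plus terms of higher weight. Therefore, as $\varepsilon\to0$,

$$
\varepsilon^{-m-1}\,\hat\Phi\big(\varepsilon s;(\varepsilon^{m+1-r}A_r)_r\big)\ \longrightarrow\ s^{m+1}+\sum_{r=1}^{m-1}A_rs^r
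$$

locally uniformly.

The derivative of the limit is, up to scale, the general polynomial of degree $m$ whose roots sum to zero. Its monodromy group is $S_m$. The $m$ critical values of the limit are generically distinct, as $s^{m+1}-s$ shows. So every permutation of them is realized by a loop in $\mathbf A$ along which they stay distinct.

These finitely many loops have the same effect for small $\varepsilon$. Each member of the family equals $\Phi_{\mathbf w}$ plus a constant, with $\mathbf w$ affine in $\mathbf A$. We obtain loops in $\mathbf w\in\mathbb C^n$ that induce all permutations of $m$ distinct critical values of $\Phi_{\mathbf w}$, attained at nondegenerate critical points near $\theta_0$.

*(iv) These critical values are conjugates of $R$.* Let $Q(\mathbf w,\cdot)$ be the minimal polynomial of $R$, with denominators cleared. Over a small complex ball around $\theta_0$, the pairs $(\theta,\mathbf w)$ with $\nabla\Phi_{\mathbf w}(\theta)=0$ form a vector bundle of rank $n-2$, and hence a connected manifold. The function $Q(\mathbf w,\Phi_{\mathbf w}(\theta))$ vanishes on this manifold near $(\theta_0,\mathbf w^0)$, so it vanishes on all of it.

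Perturb the loops to avoid the zeros of the discriminant and the leading coefficient of $Q$. Continuation along them gives elements of the Galois group that preserve a set of $m$ roots and induce $S_m$ on it. ∎

*Proof of Theorem 2(c).* Apply Lemma 11 with $m=\max\{5,k+2\}$. Suppose that a $k$-elementary algorithm exists. Lemma 5 gives fields

$$
\mathbb R(\mathbf w)=K_0\subseteq\dots\subseteq K_l\ni R,\qquad K_j=K_{j-1}(f_j),
$$

where $f_j$ is the result of the $j$-th operation. Each $K_j$ is stable under differentiation.

Suppose that $f_j$ is an exponential or a logarithm and is algebraic over $K_{j-1}$, with minimal polynomial $Z^d+c_{d-1}Z^{d-1}+\dots+c_0$. Differentiate this equation. For an exponential, it follows that $f_j^d/c_0$ is constant. For a logarithm, it follows that $f_j+c_{d-1}/d$ is constant. Hence every step is purely transcendental, is radical, or has degree at most $k$.

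Let $\Gamma_j$ be the Galois group over $K_j$ of the polynomial $Q$ from Lemma 11. Then $\Gamma_0\supseteq\dots\supseteq\Gamma_l$. A purely transcendental step does not change the group. For an algebraic step, the action of $\Gamma_{j-1}$ on $\Gamma_{j-1}/\Gamma_j$ is a quotient of the Galois group of the normal closure of $K_j/K_{j-1}$. It is therefore solvable or of order at most $k!$.

Since $\Gamma_l$ fixes $R$, the group $\Gamma_0$ acts faithfully on $\Gamma_0/\Gamma_l$. It thus embeds in the iterated wreath product of these actions. Every nonabelian simple subquotient of $\Gamma_0$ then has order at most $k!$. But the alternating group $A_m$ is such a subquotient, and $m!/2>k!$. ∎

**Remark 12.** Part (c) needs a restriction on root operations, because $R$ is algebraic. Excluding all algebraic functions of boundedly many variables would imply that the resolvent degree of the general polynomial is unbounded. To our knowledge, that remains open [10, Conjecture 1.14].

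**Remark 13.** Condition (R2) cannot simply be dropped. For $\varphi(y)=[1-y]_+^3$, the conjugate has the non-polynomial piece $u+2(-u/3)^{3/2}$ on $(-3,0)$. However, $z=\min_ix_i$ is always optimal in (1). The optimal $t$ is then zero or solves
$$
\sum_ip_i\min\Big\{1,\big((x_i-z)/(3t)\big)^{3/2}\Big\}=\beta ,
$$
which can be done by sorting and radicals. Part (a) does not use (R2), so it covers TVaR.

## 7 Conclusion

A regular φ-divergence risk measure can be computed exactly in linear time when its conjugate is piecewise polynomial, and otherwise it has no exact elementary algorithm. For EVaR, even arbitrary analytic operations on a constant fraction of the input do not help.

The impossibility results concern exact values and do not limit bisection or Newton's method. They also treat $\mathbf p$ as part of the input, as in [1]. Two questions remain: whether the same classification holds for uniform $\mathbf p$, and how it extends to divergences that violate (R2).

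## References

1. P. Agrawal, G. Doko, M. Burwell, M. Petrik. Computing monetary risk measures in linear time. arXiv:2607.05078, 2026.
2. A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. *J. Optim. Theory Appl.* 155, 2012.
3. J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
4. C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* 3, 1988.
5. A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. Robust solutions of optimization problems affected by uncertain probabilities. *Management Sci.* 59, 2013.
6. M. Blum, R. Floyd, V. Pratt, R. Rivest, R. Tarjan. Time bounds for selection. *J. Comput. System Sci.* 7, 1973.
7. F. Campana. Coréduction algébrique d'un espace analytique faiblement kählérien compact. *Invent. Math.* 63, 1981.
8. J. De Bock. Computing lower expectations with respect to total variation distance and chi-squared divergence balls. arXiv:2605.30091, 2026.
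9. L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.
10. B. Farb, J. Wolfson. Resolvent degree, Hilbert's 13th problem and geometry. *Enseign. Math.* 65, 2019. arXiv:1803.04063.
11. J. Harris. Galois groups of enumerative problems. *Duke Math. J.* 46, 1979.
12. C. P. Ho, M. Petrik, W. Wiesemann. Robust φ-divergence MDPs. *NeurIPS*, 2022.
13. C. P. Ho, M. Petrik, W. Wiesemann. Efficient algorithms for robust Markov decision processes with s-rectangular ambiguity sets. arXiv:2602.05591, 2026.
14. G. Iyengar. Robust dynamic programming. *Math. Oper. Res.* 30, 2005.
15. D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
16. N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM* 31, 1984.
17. N. Megiddo, A. Tamir. Linear time algorithms for some separable quadratic programming problems. *Oper. Res. Lett.* 13, 1993.
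18. A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53, 2005.
19. A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8, 1920. English translation: arXiv:2211.02088.
20. R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
21. E. Zemel. An O(n) algorithm for the linear multiple choice knapsack problem and related problems. *Inform. Process. Lett.* 18, 1984.

## A Supplemental Results for Section 4

*Proof of Lemma 6.* We show that the origin is interior to the convex hull of $\{(g(u),h(u))\mid u\in\mathcal U\}$. By Steinitz's theorem, it is then interior to the hull of at most four of these points. Those points positively span the plane. So the other $\xi_i$ can be given any positive weights, which the four points then balance with positive weights.

If the origin is not interior, then $\kappa_1g+\kappa_2h\ge0$ on $\mathcal U$ for some $\boldsymbol\kappa\ne0$. Take $y$ in the interior of $\operatorname{dom}\varphi$ and $u\in\partial\varphi(y)$. Then $y\in\partial\psi(u)$, and $\varphi(y')=uy'-\psi(u)$ for all $y'\in\partial\psi(u)$.

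If $u=\bar u$, then $\partial\psi(u)$ is a half-line, contrary to (R2). So $\partial\psi(u)$ is a compact interval whose endpoints are one-sided limits of $\psi'$. Passing to these limits and interpolating between them gives

$$
\kappa_1(y-1)+\kappa_2(\varphi(y)-\beta)\ge0 .
$$

By continuity, this holds on all of $\operatorname{dom}\varphi$.

At $y=1$ it gives $\kappa_2\le0$. The case $\kappa_2=0$ is impossible because $1$ is interior to the domain. Hence $\varphi(y)\le\beta+c(y-1)$ on the domain, for some constant $c$. It follows that $H_\varphi(\mathbf q\|\mathbf p)\le\beta$ whenever it is finite, contrary to (R1). ∎

## B Supplemental Results for Section 5

*Proof of Lemma 8.* Choose an open interval $\mathcal J'$ and a connected neighborhood of $(0,1)$ on which $a+b\mathcal J'\subseteq\mathcal J$. For each degree bound, linear dependence of the monomials in $a,b,\psi(a+b\xi_i)$ is an analytic condition on $\boldsymbol\xi\in(\mathcal J')^m$.

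If the lemma fails, one of these countably many conditions holds on a set of positive measure, and hence everywhere. Cramer's rule then gives a nontrivial polynomial relation whose coefficients are analytic on $(\mathcal J')^m$.

We show by induction on $m$ that no such relation exists. The case $m=0$ is clear. Write a relation as

$$
\sum_jc_j(\boldsymbol\xi,a,b)\,\psi(a+b\xi_m)^j=0,
$$

where each $c_j$ is a polynomial in $a$, $b$, and $\psi(a+b\xi_i)$ for $i<m$, with coefficients analytic in $\boldsymbol\xi$. By the induction hypothesis, applied at a generic fixed $\xi_m$, some $c_j$ is not identically zero.

Fix $\bar\xi\in\mathcal J'$ and expand in $\xi_1,\dots,\xi_{m-1}$ around $(\bar\xi,\dots,\bar\xi)$. Some Taylor coefficient gives a relation of the same form whose coefficients are not all zero. These coefficients are polynomials in $a$, $b$, and derivatives $\psi^{(l)}(a+b\bar\xi)$, and they depend analytically on $\xi_m$.

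Choose $\xi_m\ne\bar\xi$ and a line $a+b\bar\xi=c$ on which one of them is not identically zero. On this line they are polynomials in $b$, while $a+b\xi_m=c+b(\xi_m-\bar\xi)$. Thus $\psi$ is algebraic on a subinterval of $\mathcal J$, and hence on its whole piece. This contradicts the choice of $\mathcal J$. ∎
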